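# Simultaneously Sharp Switching Bounds Beyond Encouragement Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a potential outcome model with finitely many treatments, a finitely supported instrument that is exogenous and excluded, and a general outcome. The fraction of people who change treatment between two instrument values is at least the total variation distance between the corresponding distributions of outcome and treatment. Bai, Huang and Tabord-Meehan (2026) show that in an encouragement design one latent distribution attains all of these bounds at once. We determine which models have this property for every data distribution they can generate. For an arbitrary support restriction on potential treatments, the property is equivalent to an exchange condition on pairs of response types. For an additive random utility model with known incentives and unrestricted tastes, it holds if and only if the incentives are, up to row and column constants, negative travel distances on a directed cactus. Encouragement designs correspond to stars. With at least three treatments, at least three instrument values and no ties in the incentives, the three-arm encouragement design is the only example. Under the exchange condition we obtain sharp bounds on substitution patterns and on the marginal distributions of potential outcomes. When the cactus is a tree, we also obtain sharp testable implications in closed form.

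## 1 Introduction

An experiment with several arms never reveals how many people would choose differently in one arm than in another. It does reveal a lower bound. A person who keeps her treatment also keeps her outcome, so the fraction of switchers is at least the total variation distance between the two arms. Bai, Huang and Tabord-Meehan (2026), henceforth BHT, prove that in an encouragement design a single latent distribution attains this bound for every pair of arms. This fact lets them add and subtract sharp bounds without losing sharpness. It is a surprising fact, since three distributions need not admit any coupling that is optimal for all three pairs.

We ask which other experiments have this property, which we call *simultaneous attainment*. We require it for every outcome space and every data distribution consistent with the model. Our first result covers all support restrictions on potential treatments: simultaneous attainment is equivalent to an exchange condition involving two response types at a time. Our main result solves this condition for additive random utility models with a known incentive matrix and unrestricted tastes. The property holds exactly when the arms and treatments can be placed on a directed cactus, that is, a tree of one-way rings, so that incentives equal negative travel distances up to row and column constants. In every other additive design, there are data for which the three bounds among some three arms sum to $3/2$, while the three switching probabilities must sum to at least $2$.

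To see the role of the network, suppose each arm places a person at a location, from which she travels to the program she chooses. If her routes from two locations meet, she faces the same remaining trade-off at the meeting point, and so she must choose the same program. In a star, all nontrivial routes meet at the center, and their common destination is the default choice of BHT. Larger trees describe nested vouchers, and a ring describes nested eligibility for a common subsidy. The boundary is narrow. With three programs, subsidizing one program per arm has the property, but taxing one program per arm does not.

The characterization has consequences for identification. Under the exchange condition, the bounds of BHT on substitution patterns remain sharp, the identified set for the marginal distributions of potential outcomes is a product of envelope sets, and consistency with the data reduces to a linear system whose size does not depend on the outcome. For trees, this system reduces to one inequality per node.

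Couplings that are optimal for all pairs are called multimaximal by Dzhafarov and Kujala (2016). The three-point obstruction that we use appears in Angel and Spinka (2019). Makur and Singh (2023) construct a related extremal coupling when the second-largest probabilities sum to at most one, and show that this condition is needed for three distributions. These papers do not restrict response types. Kwon and Roth (2024) and Miranda (2026) give sharp results for binary instruments. Kaido and Ponomarev (2026) use perfect graphs to show that certain testable inequalities are sharp, which is a different question from attainment. Lee and Salanié (2026) study additive models with targeted incentives. Our representation theorem is in the tradition of the tree-metric theorem (Buneman, 1974) and its analogues for tropical rank two (Develin, Santos and Sturmfels, 2005) and oriented trees (Hirai and Koichi, 2010). Hayamizu et al. (2019) study undirected cactus metrics. To our knowledge, neither of our two characterizations has appeared before. The proofs borrow the level-set decomposition of BHT and the uncrossing technique of submodular optimization (see Lovász, 1983).

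Section 2 defines the model. Section 3 states the two characterizations, and Section 4 derives bounds and testable implications. All proofs are in the Appendix.

## 2 Setup and Notation

Let $\mathcal J=\{0,\dots,J-1\}$ be the set of treatments, with $J\ge2$. Let $\mathcal Z$ be a finite set of at least two instrument values, which we call *arms*. Outcomes lie in a Borel subset $\mathcal Y$ of a Euclidean space. The potential treatments $D_z$ and potential outcomes $Y_j$ determine the data through $D=D_Z$ and $Y=Y_D$, so exclusion is built in. Write $Q$ for the distribution of $((Y_j),(D_z),Z)$ and $P$ for that of $(Y,D,Z)$. Every arm has positive probability.

A *type* is a vector $t\in\mathcal J^{\mathcal Z}$, and a *restriction* is a nonempty set $R$ of types.

**Assumption 2.1.** Under $Q$, $Z$ is independent of $((Y_j)_{j\in\mathcal J},(D_z)_{z\in\mathcal Z})$.

**Assumption 2.2.** $Q\{(D_z)_{z\in\mathcal Z}\in R\}=1$.

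Let $\mathbf Q(P,R)$ be the set of all $Q$ that satisfy both assumptions and generate $P$. We call $P$ *consistent with* $R$ if this set is nonempty.

Let $\nu$ be the average over arms of the distributions of $Y$ given $Z=z$. Let $p_j(\cdot|z)$ be the $\nu$-density of $P\{Y\in\cdot,D=j\mid Z=z\}$. For a type $t$, put
$$W_j(t)=\{z:t_z=j\},$$
and write $W_j$ for the corresponding random set. With $P_z$ the distribution of $(Y,D)$ given $Z=z$, every $Q\in\mathbf Q(P,R)$ satisfies
$$Q\{D_z\ne D_{z'}\}\ \ge\ \|P_z-P_{z'}\|_{\rm TV}.\tag{1}$$

We call $Q$ *least-switching* if (1) is an equality for all pairs of arms. The restriction $R$ has *simultaneous attainment* if, for every $\mathcal Y$ and every $P$ consistent with $R$, the set $\mathbf Q(P,R)$ contains a least-switching distribution.

An *additive design* is a real matrix $\delta=(\delta_j(z))$, with one row $\delta(z)$ for each arm. The entry $\delta_j(z)$ is the incentive that arm $z$ attaches to treatment $j$. Its restriction is
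$$R(\delta)=\Big\{t:\ \text{for some }\epsilon\in\mathbf R^J,\ t_z\text{ is the unique maximizer of }j\mapsto\delta_j(z)+\epsilon_j\text{ for every }z\Big\}.$$
Each type in $R(\delta)$ corresponds to an open set of tastes $\epsilon$. The distributions on $R(\delta)$ are therefore exactly those generated by absolutely continuous tastes. Adding a constant to a row or a column of $\delta$ does not change $R(\delta)$.

**Example 2.1.** The encouragement designs of BHT are the restrictions $R(\delta)$ with $\delta_j(z)=\beta_jI\{z=j\}$ and $\beta_j>0$. Some treatments may have no arm of their own, and there may be a base arm whose row is zero. Corollary 4.2 of BHT states that these restrictions have simultaneous attainment. ∎

## 3 Main Results

### 3.1 An Exchange Condition

For sets $S$ and $S'$, let $\langle S,S'\rangle$ denote the distribution of a random set that equals $S$ or $S'$ according to a fair coin. We say that $R$ satisfies the *exchange condition* if, for all $t,t'\in R$ and $j\in\mathcal J$, there is a probability distribution $\kappa$ on $R$ under which
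$$W_j\sim\big\langle W_j(t)\cup W_j(t'),\,W_j(t)\cap W_j(t')\big\rangle,\qquad W_k\sim\big\langle W_k(t),W_k(t')\big\rangle\ \text{ for all }k\ne j.\tag{2}$$
In words, two people's take-up of one treatment can be made nested without disturbing the take-up patterns of any other treatment.

**Theorem 3.1.** *A restriction has simultaneous attainment if and only if it satisfies the exchange condition. If the condition fails, then attainment fails for a $P$ with a binary outcome that is generated by an equal mixture of two types.*

The exchange condition does not involve outcomes, and checking it requires finitely many linear programs.

**Example 3.1.** If $W_j(t)$ and $W_j(t')$ are nested, the equal mixture of $t$ and $t'$ satisfies (2). The condition therefore holds under unordered monotonicity with known directions (Heckman and Pinto, 2018). With two arms, it says that whenever $(i,j),(j,k)\in R$ with $i\ne j\ne k$, we have $i\neq k$ and $(j,j),(i,k)\in R$. With two treatments as well, it says that $R$ does not contain both compliers and defiers, as in Imbens and Angrist (1994). ∎

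### 3.2 Additive Designs

A *gain set from arm $z$* is a set of the form
$$\{j:\delta_j(z')-\delta_j(z)\ge s\},\qquad z'\in\mathcal Z,\ s\in\mathbf R.$$
It collects the treatments most favored by a move from $z$ to $z'$. Two sets *cross* if they are neither nested nor disjoint. The design is *laminar* if no two gain sets from the same arm cross.

A *directed cactus* is a graph built from a single node by repeatedly attaching a *ring* at one existing node. A ring is a directed cycle with at least two arcs, each of positive length. A two-way edge is a ring with two arcs, so every tree with two-way edges is a directed cactus. From any node $u$ to any node $v$ there is exactly one directed path without repeated nodes. We call it the *route* $[u,v]$ and denote its length by $d(u,v)$.

We call $\delta$ a *cactus design* if the arms and treatments can be placed at nodes of a directed cactus so that, for some constants $\alpha_z$ and $\gamma_j$,
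$$\delta_j(z)=\alpha_z+\gamma_j-d(z,j).\tag{3}$$
Here we identify arms and treatments with their nodes. A node may hold any number of them, including none.

**Theorem 3.2.** *For an additive design $\delta$, the following are equivalent.*

*(a) $R(\delta)$ has simultaneous attainment.*

*(b) Every $P$ consistent with $R(\delta)$ satisfies, for all distinct arms $z_1,z_2,z_3$,*
$$\sum_{j\in\mathcal J}\ \operatorname*{median}_{i=1,2,3}\ P\{D=j\mid Z=z_i\}\le1.\tag{4}$$

*(c) $\delta$ is laminar.*

*(d) $\delta$ is a cactus design.*

*If these conditions fail, there are three arms and a $P$ consistent with $R(\delta)$, with a constant outcome, such that the three bounds in (1) sum to $3/2$, while the three switching probabilities sum to at least $2$ under every $Q$ that satisfies Assumption 2.1 and generates $P$.*

Inequality (4) is the condition of Makur and Singh (2023) for three distributions. The theorem shows that if a design guarantees it for choices alone and three arms at a time, then the design guarantees a least-switching distribution for all arms together, with any outcome.

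The behavioral content of a cactus design is the following.

**Lemma 3.1.** *In a cactus design, $t\in R(\delta)$ if and only if the routes $[z,t_z]$ and $[z',t_{z'}]$ share no node whenever $t_z\ne t_{z'}$.*

In particular, $R(\delta)$ does not depend on the arc lengths. An encouragement design is a star. Each encouraged treatment shares a leaf with its arm, and the center holds the base arm and the remaining treatments.

**Example 3.2.** Root a tree, and regard each edge as a voucher that is valid at all treatments beyond that edge. Let each arm receive the vouchers on its path from the root. This is a cactus design. For instance, suppose four programs form two sectors, $\{0,1\}$ and $\{2,3\}$. Arm $j$ gives a voucher of a common value for the sector of $j$, plus a top-up for $j$ itself. The tree has four leaves and two empty inner nodes. It allows the type $(1,1,2,2)$, which BHT's model excludes. For that type the second-largest choice probabilities sum to two, so the sufficient condition of Makur and Singh does not apply. ∎

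**Example 3.3.** Consider one ring $v_0\to v_1\to\dots\to v_m\to v_0$ of total length $L$. Up to constants, the arm at $v_0$ gives no subsidy, and the arm at $v_i$ gives the subsidy $L$ to the treatments at $v_i,\dots,v_m$. A ring thus describes nested eligibility for a common subsidy. ∎

**Example 3.4.** Let $J=3$. Each of the following designs has two gain sets that cross, and so lacks simultaneous attainment.

1. Arm $z\in\{0,1,2\}$ taxes treatment $z$. From arm $0$, both $\{0,1\}$ and $\{0,2\}$ are gain sets.
2. Vouchers for treatments $1$ and $2$ are assigned in a $2\times2$ factorial design. From the arm with both vouchers, $\{0,1\}$ and $\{0,2\}$ are gain sets.
3. A per-unit subsidy takes three levels, so $\delta_j(z)=zj$ for $z\in\{0,1,2\}$. From arm $1$, both $\{0,1\}$ and $\{1,2\}$ are gain sets. ∎

Every design with two arms or two treatments is laminar. Beyond those cases, examples are rare. Say that $\delta$ has *no ties* if $\delta_j(z)-\delta_k(z)\ne\delta_j(z')-\delta_k(z')$ whenever $j\ne k$ and $z\ne z'$. Almost every matrix has no ties.

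**Corollary 3.1.** *Suppose $J\ge3$, $|\mathcal Z|\ge3$, and $\delta$ has no ties. Then $R(\delta)$ has simultaneous attainment if and only if $J=|\mathcal Z|=3$ and, after relabeling the arms, $R(\delta)$ is the encouragement design in which arm $j$ encourages treatment $j$ for $j=0,1,2$.*

### 3.3 Constructing the Cactus

The central step in Theorem 3.2 is that (c) implies (d), and its proof is constructive. Normalize $\delta$ so that one row is zero and every row has minimum zero. The supports of the rows are then gain sets from the zero row, so they are nested or disjoint. Disjoint maximal supports become separate branches at the root.

Within a branch, laminarity from the other arms forces more structure. The supports form a chain. Moreover, there is a single number $L>0$ such that each row is at least $L$ on its own support and exactly $L$ on the next smaller support. The chain becomes a ring of length $L$. Subtracting $L$ leaves a smaller laminar design at each node of the ring, and the construction repeats.

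## 4 Extensions

### 4.1 Sharp Bounds

**Corollary 4.1.** *Suppose $R$ satisfies the exchange condition and $P$ is consistent with $R$.*

*(a) For all $j$, all $z\ne z'$ and all Borel sets $B$,*
$$\min_{Q\in\mathbf Q(P,R)}Q\{Y_j\in B,\ D_z=j,\ D_{z'}\ne j\}=\int_B\big(p_j(y|z)-p_j(y|z')\big)_+\,d\nu(y),$$
*and one distribution attains all of these minima.*

*(b) Probability measures $F_0,\dots,F_{J-1}$ on $\mathcal Y$ are the marginal distributions of $Y_0,\dots,Y_{J-1}$ under some $Q\in\mathbf Q(P,R)$ if and only if*
$$F_j(B)\ge\int_B\max_{z\in\mathcal Z}p_j(y|z)\,d\nu(y)\quad\text{for all }j\text{ and all Borel sets }B.\tag{5}$$

Part (a) extends Theorem 4.2 of BHT. The envelope bound (5) is that of Kitagawa (2021), and it follows from Assumption 2.1 alone. So when the data are consistent with it, a restriction satisfying the exchange condition has no identifying power for the marginals beyond exogeneity. Bai et al. (2024) prove the analogous statement for means under generalized monotonicity, which requires an arm that maximally encourages each treatment. Part (b) does not require such an arm.

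**Remark 4.1.** Part (b) has a converse for additive designs. If $\delta$ is not a cactus design, keep only the three arms in the last statement of Theorem 3.2. Let $\mathcal Y=\{0,1\}$ and let the observed outcome be $1$. The proof of that statement involves three treatments, and (5) allows $F_j\{1\}=1/2$ for all three. But each person takes at least two of them, so these probabilities sum to at least $2$. Hence the cactus designs are exactly the additive designs in which the conclusion of part (b) holds for all consistent data on every subset of arms. ∎

### 4.2 Sharp Testable Implications

For nonempty $S\subseteq\mathcal Z$, define
$$\rho_j(y,S)=\Big(\min_{z\in S}p_j(y|z)-\max_{z\notin S}p_j(y|z)\Big)_+,\qquad w_j(S)=\int\rho_j(y,S)\,d\nu(y),$$
where a maximum over the empty set is zero. Equivalently, $\rho_j(y,S)$ is the length of the set of levels $u>0$ for which $\{z:p_j(y|z)\ge u\}=S$.

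**Theorem 4.1.** *(a) Suppose $R$ satisfies the exchange condition. Then $P$ is consistent with $R$ if and only if some probability distribution $\pi$ on $R$ satisfies*
$$\pi\{W_j=S\}=w_j(S)\quad\text{for all }j\text{ and all nonempty }S.\tag{6}$$

*(b) Suppose $\delta$ is a cactus design on a tree with two-way edges. Then $P$ is consistent with $R(\delta)$ if and only if, for every node $v$,*
$$\sum_{j\in\mathcal J}\int\max_{z:\ v\in[z,j]}p_j(y|z)\,d\nu(y)\le1.\tag{7}$$

For a star, (7) at the center is condition (a) of BHT's Theorem 4.1. At the leaf of treatment $k$, it says that $p_k(y|z)\le p_k(y|k)$ almost everywhere for every $z$, which is their condition (b). Their two families of inequalities are therefore instances of a single one.

**Example 4.1.** In the two-sector design of Example 3.2, the leaves give the same inequalities as in a star. The inner node of sector $\{0,1\}$ gives
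$$\int\Big(\max_{z\ne0}p_0(y|z)+\max_{z\ne1}p_1(y|z)+\max_{z\in\{0,1\}}p_2(y|z)+\max_{z\in\{0,1\}}p_3(y|z)\Big)d\nu(y)\le1.$$
The other inner node gives the symmetric inequality, and there are no further testable implications. ∎

**Remark 4.2.** Our characterizations concern joint attainment for all consistent $P$. Outside the class they describe, (1) may still be sharp for a particular $P$ or a particular pair of arms. For rings with three or more arcs we provide the linear system (6), but no closed form. ∎

## Appendix A Proofs of Main Results

### A.1 Two Lemmas

Fix $P$ and $R$. Consider pairs $(\pi,q)$, where $\pi$ is a probability distribution on $R$ and $q_j(\cdot,S)\ge0$ is a Borel function for each $j$ and each nonempty $S\subseteq\mathcal Z$. Call the pair *feasible* if, for all $j$, $z$ and $S$,
$$\sum_{S\ni z}q_j(y,S)=p_j(y|z)\ \ \nu\text{-a.e.},\qquad\int q_j(y,S)\,d\nu(y)=\pi\{W_j=S\}.\tag{S.1}$$

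**Lemma A.1.** *Given $Q\in\mathbf Q(P,R)$, let $\pi$ be its distribution of types and let $q_j(\cdot,S)$ be the $\nu$-density of $Q\{Y_j\in\cdot,W_j=S\}$. This pair is feasible, and every feasible pair arises in this way.*

*Proof.* Under Assumption 2.1, $Q$ generates $P$ if and only if it has the right distribution of $Z$ and
$$Q\{Y_j\in B,D_z=j\}=\int_Bp_j(y|z)\,d\nu(y)\quad\text{for all }j,z,B.$$
This shows that the densities exist and satisfy (S.1). Conversely, take a feasible pair and draw $t$ from $\pi$. Given $t$, draw the $Y_j$ independently. If $W_j(t)=S\neq\emptyset$, use the density $q_j(\cdot,S)/\pi\{W_j=S\}$. Otherwise use a fixed point of $\mathcal Y$. Finally, draw $Z$ independently from its distribution under $P$. ∎

**Lemma A.2.** *For $Q\in\mathbf Q(P,R)$, the following are equivalent: (i) $Q$ is least-switching; (ii) for each $j$ and almost every $y$, the sets $S$ with $q_j(y,S)>0$ form a chain; (iii) $q=\rho$ almost everywhere.*

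*Proof.* Fix $z\ne z'$. Let $a_j(y)$, $b_j(y)$ and $c_j(y)$ be the sums of $q_j(y,S)$ over the sets containing $z$ but not $z'$, $z'$ but not $z$, and both, respectively. Then
$$\min\{p_j(y|z),p_j(y|z')\}=c_j(y)+\min\{a_j(y),b_j(y)\}.$$
Summed over $j$, the left side integrates to $1-\|P_z-P_{z'}\|_{\rm TV}$, and $c_j$ integrates to $Q\{D_z=D_{z'}\}$. Hence
$$Q\{D_z\ne D_{z'}\}-\|P_z-P_{z'}\|_{\rm TV}=\sum_j\int\min\{a_j,b_j\}\,d\nu.\tag{S.2}$$
This proves (1). The right side vanishes for all pairs exactly when (ii) holds.

If the sets form a chain, then by (S.1) they are the positive upper level sets of $p_j(y|\cdot)$, and their weights are the gaps between successive levels. This is (iii). Conversely, $\rho_j(y,\cdot)$ is supported on a chain. ∎

### A.2 Proof of Theorem 3.1

Suppose the exchange condition holds and $P$ is consistent with $R$. Since $0\le q\le|\mathcal Z|$ almost everywhere, the feasible pairs form a nonempty, bounded, closed and convex subset of a finite product of copies of $\mathbf R$ and $L^2(\nu)$. This set is weakly compact. So some feasible pair maximizes the continuous linear functional
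$$\Phi=\sum_kE_\pi|W_k|^2.$$

Suppose this pair violates Lemma A.2(ii). Then there are $j$ and non-nested sets $S,S'$ such that $h=\min\{q_j(\cdot,S),q_j(\cdot,S')\}$ has a positive integral. By (S.1), there are types $t,t'$ of positive probability with $W_j(t)=S$ and $W_j(t')=S'$. Let $\kappa$ satisfy (2), and put
$$\eta=\min\Big\{\pi(t),\ \pi(t'),\ \int h\,d\nu\Big\},\qquad g=\eta h\Big/\!\int h\,d\nu.$$

Remove mass $\eta$ from each of $t$ and $t'$, and add $2\eta\kappa$ to $\pi$. Subtract $g$ from $q_j(\cdot,S)$ and $q_j(\cdot,S')$. Add $g$ to $q_j(\cdot,S\cup S')$ and, if $S\cap S'\ne\emptyset$, to $q_j(\cdot,S\cap S')$.

The first equation in (S.1) is preserved because $1_S+1_{S'}=1_{S\cup S'}+1_{S\cap S'}$. The second is preserved by (2). But $\Phi$ increases by
$$\eta\big(|S\cup S'|^2+|S\cap S'|^2-|S|^2-|S'|^2\big)=2\eta\,|S\setminus S'|\,|S'\setminus S|>0,$$
a contradiction. Lemmas A.1 and A.2 now give a least-switching distribution.

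For the converse, fix $t,t'\in R$ and $j$. Let half of the population have type $t$ and all potential outcomes equal to $0$. Let the other half have type $t'$, with $Y_j=0$ and $Y_k=1$ for $k\ne j$. The only cells of $P$ that can be nonzero are
$$P\{Y=0,D=j\mid Z=z\}=\tfrac12I\{z\in W_j(t)\}+\tfrac12I\{z\in W_j(t')\}$$
and, for $k\ne j$,
$$P\{Y=0,D=k\mid Z=z\}=\tfrac12I\{z\in W_k(t)\},\qquad P\{Y=1,D=k\mid Z=z\}=\tfrac12I\{z\in W_k(t')\}.$$
Suppose $\mathbf Q(P,R)$ contains a least-switching distribution. By Lemma A.2(iii), its distribution of types gives each nonempty set the probability required in (2). It then does so for the empty set too, and it serves as $\kappa$. ∎

### A.3 Proof of Lemma 3.1

Induction on the number of rings shows two facts. Every cycle of the underlying undirected multigraph is a ring, and a flow that is balanced at every node is constant on each ring. Also, routes are shortest paths, and a subpath of a route is a route. We may drop the constants in (3).

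Let $t$ be generated by $\epsilon$, with $t_z=j\ne k=t_{z'}$. Suppose $v$ lies on both $[z,j]$ and $[z',k]$. Then
$$\epsilon_j-d(z,v)-d(v,j)>\epsilon_k-d(z,k)\ge\epsilon_k-d(z,v)-d(v,k),$$
so $\epsilon_j-d(v,j)>\epsilon_k-d(v,k)$. The same argument at $z'$ gives the reverse inequality, a contradiction.

Conversely, suppose the routes of $t$ to different treatments are disjoint. Give the treatments not used by $t$ very negative tastes. For the others, we need
$$\epsilon_k-\epsilon_j<c_{jk}:=\min_{z\in W_j(t)}\{d(z,k)-d(z,j)\},\qquad j\ne k.$$
Such a system is solvable if every cycle has positive total $c$: lower each $c_{jk}$ slightly and use shortest-path distances as $\epsilon$.

So take distinct treatments $j_1,\dots,j_n$ with $n\ge2$, set $j_{n+1}=j_1$, and take $z_i\in W_{j_i}(t)$. Let $x$ count the uses of each arc by the routes $[z_i,j_i]$, and let $x'$ do the same for the routes $[z_i,j_{i+1}]$. The flow $x'-x$ is balanced, so it is constant on each ring. Node-disjoint routes cannot use every arc of a ring, so each ring has an arc where $x=0$. Each constant is therefore nonnegative.

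The constants cannot all be zero. Otherwise $[z_1,j_2]$ would use only arcs of the disjoint routes $[z_i,j_i]$. It could then never leave $[z_1,j_1]$, which does not contain $j_2$. Hence
$$\sum_id(z_i,j_{i+1})>\sum_id(z_i,j_i),$$
so every cycle has positive total $c$. ∎

### A.4 Proof of Theorem 3.2

**(a) implies (b).** Replace the outcome by a constant and take a least-switching $Q$. By Lemma A.2(iii), the $j$th median in (4) is the probability that $W_j$ contains at least two of the three arms. These events are disjoint across $j$.

**(b) implies (c), and the last statement.** Suppose two gain sets from $z$ cross. Let them be defined by $g=\delta(z')-\delta(z)$ and $h=\delta(z'')-\delta(z)$. Choose $a$ in the first set only, $b$ in the second only, and $c$ in both. Then
$$g_b<\min\{g_a,g_c\},\qquad h_a<\min\{h_b,h_c\},$$
and in particular the three arms are distinct.

Consider a pattern of choices on $(z,z',z'')$ that uses two treatments $i$ and $k$. It extends to a type in $R(\delta)$ if $\delta_i-\delta_k$ is strictly larger at the arms assigned to $i$ than at those assigned to $k$. Indeed, choose $\epsilon_k-\epsilon_i$ in the gap, avoiding ties at the other arms, and make all other tastes very negative. By this criterion, $R(\delta)$ contains types with the following patterns.

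| Case | First pattern | Second pattern |
|---|---|---|
| $g_c>g_a$ | $(a,c,c)$ | $(b,a,b)$ |
| $h_c>h_b$ | $(a,a,b)$ | $(b,c,c)$ |
| $g_c\le g_a$ and $h_c\le h_b$ | $(a,a,c)$ | $(b,c,b)$ |

Mix the two types equally and use a constant outcome. In each case, $D$ is uniform on $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$ in the three arms. The left side of (4) is then $3/2$, and each total variation distance is $1/2$. No treatment is possible in all three arms, so every person switches in at least two of the three pairs.

**(c) implies (d).** For a cactus with a distinguished root $r$, define
$$f(u,v)=d(u,r)+d(r,v)-d(u,v).$$
This function vanishes when $u=r$ or $v=r$. We use two operations, whose effects on $f$ follow by adding up route lengths.

- *Joining.* If two rooted cacti are joined at their roots, then $f$ is unchanged within each of them and is zero across them.
- *Adding a ring.* Let $r\to v_1\to\dots\to v_m\to r$ be a ring of total length $L$. Attach a rooted cactus $G_i$, with function $f_i$, by its root at $v_i$. Then, for $u\in G_i$ and $v\in G_k$,
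$$f(u,v)=L\,I\{i\le k\}+f_i(u,v)\,I\{i=k\}.\tag{S.3}$$

Row and column constants do not affect gain sets. We may therefore assume that some row $\delta(z_0)$ is zero and that every row has minimum zero. We show that every such laminar matrix can be written as $\delta_j(z)=f(z,j)$, which has the form (3). The proof is by induction on the number of positive entries. If there are none, a single node suffices.

Let $A_z=\{j:\delta_j(z)>0\}$. These supports are proper subsets of $\mathcal J$. They are gain sets from $z_0$, so they do not cross. Here and below we use that strict inequalities also define gain sets.

Suppose first that there are at least two maximal nonempty supports, and let $A$ be one of them. Split the nonzero rows into those supported inside $A$ and those supported outside $A$. Apply the induction hypothesis to each group together with the row $z_0$, and join the two cacti. Place the first group and the treatments in $A$ as in the first cactus. Place the second group and the other treatments as in the second. Place the zero rows at the root. This represents $\delta$.

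Now suppose there is a unique maximal nonempty support $A^1$. For a nonzero row, let $\mu_z=\min_{j\in A_z}\delta_j(z)$.

*Step 1. If $\emptyset\ne A_w\subsetneq A_z$, then $\delta(w)\ge\delta(z)=\mu_z$ on $A_w$, and $A_w\cup A_z^c$ is a gain set from $z$.*

Take any $i\notin A_z$, $j\in A_z\setminus A_w$ and $k\in A_w$.

Suppose $\delta_k(z)>\delta_k(w)$. Then the gain set $\{\delta(z)-\delta(w)>0\}$ from $w$ contains $j,k$ but not $i$. It crosses $\{\delta(z_0)-\delta(w)\ge0\}=A_w^c$, which contains $i,j$ but not $k$. So $\delta(w)\ge\delta(z)$ on $A_w$. It follows that
$$\{\delta(w)-\delta(z)\ge0\}=A_w\cup A_z^c.$$
This is a gain set from $z$, and it contains $i,k$ but not $j$.

Suppose $\delta_k(z)>\delta_j(z)$. Then $\{\delta(z)\le\delta_j(z)\}$ is a gain set from $z$ toward $z_0$ that contains $i,j$ but not $k$. It crosses the preceding set. So $\delta_k(z)\le\delta_j(z)$.

Finally, suppose $\delta_k(z)>\delta_{k'}(z)$ for some $k'\in A_w$. Then the gain set $\{\delta(z)\ge\delta_k(z)\}$ from $z_0$ contains $j,k$ but not $k'$, so it crosses $A_w$. Thus $\delta(z)$ is constant on $A_w$, and the constant is $\mu_z$.

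*Step 2. The distinct nonempty supports form a chain $A^1\supsetneq\dots\supsetneq A^m$.*

Otherwise two of them, $A_w$ and $A_{w'}$, are disjoint proper subsets of $A^1$. Take $z$ with $A_z=A^1$. By Step 1, $A_w\cup A_z^c$ and $A_{w'}\cup A_z^c$ are gain sets from $z$. They cross because $A_z^c\ne\emptyset$.

*Step 3. All rows whose support strictly contains $A^m$ have the same value of $\mu_z$.*

Suppose two such rows have $\mu_z<\mu_{z'}$. Take $i\notin A^1$, $j\in A^{m-1}\setminus A^m$ and $k\in A^m$. By Step 1, $\delta_k(z)<\delta_k(z')$, and each of $z$ and $z'$ has a gain set that contains $i,k$ but not $j$.

If $\delta_j(z')>\delta_j(z)$, then the gain set $\{\delta(z')-\delta(z)>0\}$ from $z$ contains $j,k$ but not $i$. Otherwise the gain set $\{\delta(z)-\delta(z')\ge0\}$ from $z'$ contains $i,j$ but not $k$. Either case produces a crossing.

*Step 4. Adding the ring.*

Let $L>0$ be the smallest value of $\mu_z$. Put $A^{m+1}=\emptyset$ and $\mathcal Z_i=\{z:A_z=A^i\}$. By Steps 1 and 3, each row in $\mathcal Z_i$ is at least $L$ on $A^i$ and equals $L$ on $A^{i+1}$. Let $\delta^i$ consist of a zero row together with the rows
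$$\delta^i(z)=\delta(z)-L\,1_{A^i},\qquad z\in\mathcal Z_i.$$
Each of these rows has minimum zero and vanishes outside $A^i\setminus A^{i+1}$.

The matrix $\delta^i$ is laminar. Differences between rows in $\mathcal Z_i$ are unchanged. The remaining gain sets, apart from $\emptyset$ and $\mathcal J$, are
$$\{\delta^i(z)\ge s\}=\{\delta(z)\ge s+L\}\quad(s>0),\qquad\{\delta^i(z)\le s\}=\{\delta(z)\le s+L\}\quad(s\ge0).$$
The first is taken from the zero row and is a gain set of $\delta$ from $z_0$. The second is taken from $z$ and is a gain set of $\delta$ from $z$.

Also, $\delta^i$ has fewer positive entries than $\delta$. No new positive entry appears, and an entry equal to $L$ has been either deleted or set to zero. By induction, $\delta^i$ is represented by a rooted cactus $G_i$.

Attach $G_1,\dots,G_m$ to a ring of length $L$. Place the arms in $\mathcal Z_i$ and the treatments in $A^i\setminus A^{i+1}$ as in $G_i$. Place the zero rows and the treatments outside $A^1$ at $r$. For $z\in\mathcal Z_i$ and $j\in A^k\setminus A^{k+1}$, formula (S.3) gives $0$ if $k<i$, $L$ if $k>i$, and $L+\delta^i_j(z)$ if $k=i$. In each case this equals $\delta_j(z)$. All other entries are zero, as are the corresponding values of $f$.

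**(d) implies (a).** We verify the exchange condition. Fix $t,t'\in R(\delta)$ and $j$, and write $S=W_j(t)$ and $S'=W_j(t')$. By Example 3.1, we may assume that these sets are not nested. Define the sets of nodes
$$H=\bigcup_{z\in S}[z,j],\qquad H'=\bigcup_{z\in S'}[z,j].$$
By Lemma 3.1, the routes of $t$ to treatments other than $j$ avoid $H$, and those of $t'$ avoid $H'$. In particular, $S$ and $S'$ are exactly the arms located in $H$ and $H'$.

Delete $H\cap H'$ and consider the components of what remains, ignoring directions. We claim that no component meets both $H$ and $H'$. Otherwise, take a shortest undirected path in the remaining graph between these two sets, say from $u\in H\setminus H'$ to $u'\in H'\setminus H$. Its interior avoids $H\cup H'$. Let $v$ be the first node of $[u,j]$ that lies on $[u',j]$. Then $v\in H\cap H'$, so $v\ne u,u'$. The path and the routes $[u,v]\subseteq H$ and $[u',v]\subseteq H'$ form a cycle in which two arcs enter $v$. This is impossible, because every cycle is a ring.

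Define types $s$ and $s'$ as follows. At arms in $H\cap H'$, both equal $j$. On the components that meet $H$, let $(s,s')=(t,t')$. On the other components, let $(s,s')=(t',t)$. By the claim,
$$W_j(s)=S\cup S',\qquad W_j(s')=S\cap S'.$$
For $k\ne j$, any route to $k$ under $t$ or $t'$ avoids $H\cap H'$, so it lies in the component containing $k$. Hence $W_k(s)$ and $W_k(s')$ are $W_k(t)$ and $W_k(t')$ in some order.

It remains to check the criterion of Lemma 3.1. Under $s$ or $s'$, two routes to distinct treatments other than $j$ either lie in different components or come from the same original type. They are therefore disjoint. The routes of $s'$ to $j$ lie in $H\cap H'$, so they meet none of its other routes.

The routes of $s$ to $j$ lie in $H\cup H'$. Any other route of $s$ is either a route of $t$ in a component that avoids $H'$, or a route of $t'$ in a component that avoids $H$. In both cases it avoids $H\cup H'$. Thus $s,s'\in R(\delta)$, and their equal mixture satisfies (2). Theorem 3.1 completes the proof. ∎

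### A.5 Proof of Corollary 3.1

An encouragement design is a star, so it has simultaneous attainment. Conversely, suppose $\delta$ is laminar and has no ties. For $z'\ne z$, let $A_m(z,z')$ be the set of the $m$ largest coordinates of $\delta(z')-\delta(z)$.

Gain sets from $z$ of equal size are either equal or disjoint. For $m\ge2$, any two $m$-element subsets of an $(m+1)$-element set intersect. Downward induction from $m=J-1$ therefore shows that $A_m(z,z')$ does not depend on $z'$ when $m\ge2$.

Let $a(z)$ be the treatment outside $A_{J-1}(z,z')$. Then $\delta(z')-\delta(z)$ is smallest at $a(z)$ and, by symmetry, largest at $a(z')$. So $a$ is injective. For three distinct arms, $A_2(z,z')=A_2(z,z'')$ contains $a(z'')$. Thus $a(z'')$ is among the two largest coordinates of $\delta(z')-\delta(z)$. Interchanging $z$ and $z'$ shows that it is also among the two smallest. This forces $J=3$, and hence $|\mathcal Z|=3$.

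Relabel the arms so that $a(z)=z$. Then $\delta_j-\delta_k$ is largest at arm $j$ and smallest at arm $k$. So a type that chooses $j$ at any arm chooses it at arm $j$. This leaves the ten types in Table 1 of BHT.

The three constant types clearly occur, and the six two-valued types occur by the criterion in Section A.4. For the type $(0,1,2)$, we need $\epsilon_k-\epsilon_j<c_{jk}:=\delta_j(j)-\delta_k(j)$. The ordering above gives $c_{jk}+c_{kj}>0$ and $c_{jk}+c_{kl}>c_{jl}$ for distinct $j,k,l$. Every cycle therefore has positive total $c$, and the system is solvable as in Section A.3. ∎

### A.6 Proof of Corollary 4.1

Let $Q^*$ be least-switching. For (a), use the notation of Lemma A.2. The probability in question is $\int_Ba_j\,d\nu$, and $a_j-b_j=p_j(\cdot|z)-p_j(\cdot|z')$. So $a_j$ is at least the positive part of this difference. Equality holds under $Q^*$ by (S.2).

For (b), the measure $Q\{Y_j\in\cdot,W_j\ne\emptyset\}$ has density $\sum_Sq_j(\cdot,S)\ge\max_zp_j(\cdot|z)$. This proves that (5) is necessary. Under $Q^*$ the two densities are equal, by Lemma A.2(iii). If $F_j$ satisfies (5), then $F_j-Q^*\{Y_j\in\cdot,W_j\ne\emptyset\}$ is a nonnegative measure of mass $Q^*\{W_j=\emptyset\}$. When this mass is positive, redraw $Y_j$ on $\{W_j=\emptyset\}$ from the normalized measure, independently of everything else. Doing so for every $j$ produces the required marginals and does not change $P$. ∎

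### A.7 Proof of Theorem 4.1

For (a), necessity follows from Theorem 3.1 and Lemma A.2(iii). If (6) holds, then $(\pi,\rho)$ is feasible, and Lemma A.1 gives sufficiency.

For (b), let $\mathcal Z_j(v)=\{z:v\in[z,j]\}$. By Lemma 3.1, the events $\{W_j\cap\mathcal Z_j(v)\ne\emptyset\}$ are disjoint across $j$. By (S.1), the $j$th event has probability at least the $j$th term of (7). This proves necessity.

For sufficiency, we use the standard greedy coloring of subtrees of a tree (see Gavril, 1974). Call a pair $(j,S)$ with $S\ne\emptyset$ an *item*. Give it the weight $w_j(S)$ and the subtree $\bigcup_{z\in S}[z,j]$. This subtree contains $v$ exactly when $S$ meets $\mathcal Z_j(v)$. By the level-set description of $\rho$, the total weight of the items whose subtrees contain $v$ is the left side of (7), which is at most one.

Root the tree, and order the items by increasing depth of the top node of their subtrees. Any earlier subtree that meets the current one contains the current top node. We can therefore assign to each item in turn a subset of $[0,1]$ of measure $w_j(S)$, so that items with intersecting subtrees receive disjoint subsets.

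Draw a uniform point of $[0,1]$ and select the items whose subsets contain it. The selected subtrees are disjoint, so at most one item is selected for each $j$. For each arm $z$, the items with $z\in S$ have total weight $\sum_j\int p_j(y|z)\,d\nu=1$, and their subtrees all contain $z$. So exactly one of them is selected, almost surely. Let $t_z$ be its treatment.

Then $t\in R(\delta)$ by Lemma 3.1. Moreover, $W_j(t)=S$ exactly when $(j,S)$ is selected. The distribution of $t$ thus satisfies (6), and part (a) applies. ∎

## References

Angel, O. and Y. Spinka (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Bai, Y., S. Huang, S. Moon, A. M. Shaikh and E. J. Vytlacil (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Bai, Y., S. Huang and M. Tabord-Meehan (2026). Sharp testable implications of encouragement designs. arXiv:2411.09808, version of October 26, 2026.

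Buneman, P. (1974). A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B* 17.

Develin, M., F. Santos and B. Sturmfels (2005). On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*. Cambridge University Press.

Dzhafarov, E. N. and J. V. Kujala (2016). Contextuality-by-Default 2.0: Systems with binary random variables. arXiv:1604.04799.

Gavril, F. (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B* 16.

Hayamizu, M., K. T. Huber, V. Moulton and Y. Murakami (2019). Recognizing and realizing cactus metrics. arXiv:1908.01524.

Heckman, J. J. and R. Pinto (2018). Unordered monotonicity. *Econometrica* 86.

Hirai, H. and S. Koichi (2010). On tight spans and tropical polytopes for directed distances. arXiv:1004.0415.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

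Kaido, H. and K. Ponomarev (2026). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Kwon, S. and J. Roth (2024). Testing mechanisms. Working paper.

Lee, S. and B. Salanié (2026). Treatment effects with targeting instruments.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Makur, A. and J. Singh (2023). Doeblin coefficients and related measures. arXiv:2309.08475.

Miranda, R. E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.
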